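# A doubly exponential lower bound for uniform approximate immersion via delay coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jungers and Ong compute invariant sets of nonlinear systems from an approximate linear recurrence between the iterates of the dynamics. They prove by a pigeonhole argument that its uniform mismatch tends to zero as its order grows. The order obtained in this way is doubly exponential in the state dimension $n$, and we show that this growth cannot be avoided. We consider systems on the Euclidean unit ball whose iterates are all $K$-Lipschitz. For every $K>1$ and every sufficiently large $n$, we construct such a system, satisfying their assumptions, for which every recurrence with mismatch at most $\delta$ has order at least $(\kappa/\delta)^{2^{n/1000}}-1$. Here $\kappa>0$ depends only on $K$, and the matrix coefficients are unrestricted. For fixed $K>1$ and fixed small $\delta$, the worst-case order is therefore $\exp(\exp(\Theta(n)))$. For $K=1$, in contrast, order $(2^n/\delta)^{O(n)}$ suffices. The lower bound rests on an exact decomposition of the unit impulse into Lipschitz outputs of low-dimensional oscillators.

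## 1 Introduction

Lifting a nonlinear system to a linear model of higher dimension makes linear tools available for prediction, control and set computation. A natural lifting of $x(t+1)=f(x(t))$ uses the delay coordinates $x,f(x),\dots,f^M(x)$. The linear model is then given by a recurrence
$$f^{M+1}(x)\approx\sum_{\ell=0}^M\gamma_\ell f^\ell(x),\qquad \gamma_\ell\in\mathbb R^{n\times n}.$$
Wang, Jungers and Ong [1] use such *approximate immersions* to compute invariant sets, and the same lifting is used for predictive control in [2]. Set computation requires a bound on the mismatch of the recurrence that is uniform in $x$. Under stability and equicontinuity assumptions, Lemma 1 of [1] shows that the best uniform mismatch $\delta_M^*$ tends to zero. Its proof waits until all points of a covering return simultaneously, which takes a time exponential in the size of the covering. That argument uses only one nonzero coefficient, so one might expect optimized coefficients to do much better.

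The number of delays needed by linear models has been studied in several other settings. Pan and Duraisamy [3] determine it for exact prediction of a periodic signal, in terms of the Fourier spectrum. Arbabi and Mezić [4] and Koltai and Kunde [5] analyze least-squares delay models of measure-preserving systems. Dogariu, Brahmbhatt and Hazan [6] study linear prediction of nonexpansive systems, and give a lower bound that is linear in the length of a cycle. The lower bounds in [3, 6] count frequencies or states. When the iterates of $f$ are uniformly Lipschitz, the number of trajectories that can be distinguished at a fixed accuracy is only singly exponential in $n$. We know of no earlier lower bound on the order that goes beyond this growth. Topological obstructions such as those of Liu, Ozay and Sontag [7] concern the existence of immersions and do not bound this order.

This paper makes three contributions for systems on the Euclidean unit ball whose iterates are $K$-Lipschitz. First, for every $K>1$ and all large $n$, we construct a system that satisfies the assumptions of [1] and has
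$$\delta_M^*\ \ge\ \kappa\,(M+1)^{-2^{-n/1000}}\qquad\text{for all }M,$$
where $\kappa>0$ depends only on $K$. At a fixed small tolerance, the worst-case order is thus doubly exponential in $n$, as in the pigeonhole argument. This remains true among incrementally exponentially stable systems, provided their decay may be arbitrarily slow. Second, when $K>1$, $n\ge5$ and the coefficient norms have a bounded sum, the worst-case order grows at least like $\exp(c\,\delta^{-(n-4)})$ as $\delta\to0$, with $c>0$ independent of $\delta$. Third, for $K=1$ the order is at most $(2^n/\delta)^{O(n)}$. The doubly exponential growth therefore appears as soon as any overshoot is permitted.

The idea of the lower bound is to find a linear combination of trajectories, with small total weight, that vanishes for $M+1$ steps and then jumps. No recurrence of order $M$ can predict the jump. An average of $O(\log M)$ cosines behaves approximately in this way; this is the classical phenomenon of thin sets with small Fourier coefficients, for which an iterative construction is given in [8]. However, the coefficients $\gamma_\ell$ are unbounded and can amplify any error, so we need the combination to vanish exactly. We cancel the error by a hierarchy of smaller and smaller oscillators. Each level of the hierarchy squares the length of the window, and $\Theta(n)$ levels fit in $\mathbb R^n$.

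Section 2 states the problem and records the pigeonhole bound. Section 3 constructs the decomposition of the impulse, and Section 4 turns it into a dynamical system and proves the lower bound. Section 5 treats bounded coefficients and the case $K=1$. An exponential sum estimate is proved in the appendix.

**Notation.** We write $\mathbb Z^+$ for the non-negative integers and $[L]=\{0,1,\dots,L-1\}$. The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B_n$ is the closed unit ball of $\mathbb R^n$. The projection onto the closed ball of radius $r$ about the origin is $\operatorname{sat}_r$. For $u\in\mathbb R$, we put $e(u)=\exp(2\pi\mathrm iu)$, and $|u|_{\mathbb T}$ is the distance from $u$ to $\mathbb Z$. The indicator of a set $S$ is $\mathbf 1_S$, expectation is $\mathbb E$, and $\log$ is the natural logarithm.

## 2 Preliminaries

We study systems
$$x(t+1)=f(x(t)),\qquad x(t)\in X:=\mathbb B_n, \tag{1}$$
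in the following class.

**Definition 1.** For $K\ge1$, the class $\mathcal S(n,K)$ consists of the continuous maps $f:\mathbb R^n\to\mathbb R^n$ such that $f(X)\subseteq\frac34X$ and
$$\|f^t(x)-f^t(x')\|\le K\|x-x'\|\qquad\text{for all }x,x'\in X,\ t\in\mathbb Z^+ .$$

Every such system satisfies the four assumptions of [1]:

- (A1) The map $f$ is Lipschitz on $X$.
- (A2) The set $X$ is compact and contains an invariant set with nonempty interior, namely $X$ itself.
- (A3) The system is uniformly asymptotically stable in $X$ with respect to a set at positive distance from the complement of $X$, namely $\frac34X$.
- (A4) The iterates have a common modulus of continuity, namely $r\mapsto Kr$.

The *mismatch* of matrices $\gamma_0,\dots,\gamma_M\in\mathbb R^{n\times n}$ is
$$\max_{x\in X}\Big\|f^{M+1}(x)-\sum_{\ell=0}^M\gamma_\ell f^\ell(x)\Big\|_\infty , \tag{2}$$
and $M$ is the *order* of the recurrence. Let $\delta_M^*$ be the minimum of (2) over all such matrices. Since $X$ is invariant, this is exactly the quantity in [1, Lemma 1]. It is non-increasing in $M$, as one sees by substituting $f(x)$ for $x$. The worst-case order is
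$$\mathcal M(n,K,\delta):=\sup_{f\in\mathcal S(n,K)}\min\{M:\delta_M^*\le\delta\}. \tag{3}$$

We use the standard fact that, for $0<\rho\le1$, a maximal $\rho$-separated subset of $X$ is a $\rho$-covering with at most $(3/\rho)^n$ points. The argument of [1] then gives the following bound.

**Proposition 1.** *For $K\ge1$ and $0<\delta\le1$, we have $\mathcal M(n,K,\delta)\le N^N$, where $N=(12K/\delta)^n$.*

Proof: Let $\rho=\delta/(4K)$, and take a $\rho$-covering $\Omega\subset X$ with at most $N$ points. For each $t$, choose a map $\Omega\to\Omega$ that sends $x$ to a point within $\rho$ of $f^t(x)$. Two times $t_1<t_2\le N^N$ receive the same map. Then $\|f^{t_2}(x)-f^{t_1}(x)\|\le2K\rho+2\rho\le\delta$ on $X$. Take $M=t_2-1$, $\gamma_{t_1}=I$, and all other coefficients zero. $\Box$

## 3 Decomposition of the unit impulse

This section writes the unit impulse, on a long window, as an exact combination of oscillator outputs.

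### 3.1 Signals

**Definition 2.** A sequence $s:\mathbb Z\to[-1,1]$ is an *$m$-signal* if there are a unitary matrix $U\in\mathbb C^{m\times m}$ and a unit vector $v\in\mathbb C^m$ such that
$$|s(t)-s(t')|\le\|U^tv-U^{t'}v\|\qquad\text{for all }t,t'\in\mathbb Z .$$

For example, $\cos(2\pi\omega t)$ is a $1$-signal. An $m$-signal is also an $m'$-signal for $m'\ge m$, and it remains an $m$-signal after multiplication by a number in $[-1,1]$.

The next lemma shows that a large Lipschitz constant can be traded for additional dimensions.

**Lemma 1.** *Let $\omega\in\mathbb R^d$ and $\epsilon>0$, and let $B\ge2$ and $l\ge1$ be integers. Suppose that $s:\mathbb Z\to\mathbb R$ satisfies, for all $t,t'$,*
$$|s(t)|\le\epsilon,\qquad |s(t)-s(t')|\le\epsilon B^l\max_{i}|(t-t')\omega_i|_{\mathbb T}.$$
*Then $s/(\epsilon B\sqrt{dl})$ is a $dl$-signal.*

Proof: Let $U$ be diagonal with entries $e(B^k\omega_i)$, for $1\le i\le d$ and $0\le k<l$. Let all entries of $v$ equal $(dl)^{-1/2}$. Fix $t,t'$, and put $u_i=(t-t')\omega_i$ and $D=\max_{i,k}|B^ku_i|_{\mathbb T}$. Since $|e(u)-1|\ge4|u|_{\mathbb T}$, we have
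$$\|U^tv-U^{t'}v\|\ge4D/\sqrt{dl}.$$
It therefore suffices to prove $|s(t)-s(t')|\le4\epsilon BD$.

If $D\ge1/(2B)$, this follows from $|s|\le\epsilon$. Otherwise $|B^{k+1}u_i|_{\mathbb T}=B|B^ku_i|_{\mathbb T}$ for all $k<l$. Hence $|u_i|_{\mathbb T}\le B^{1-l}D$, and $|s(t)-s(t')|\le\epsilon BD$. $\Box$

### 3.2 Two operations on random frequencies

Our frequencies will be products of independent random factors, which we modify in two ways. The first moves size between two factors. Define
$$W_{Y,L}(u):=\mathbb E\,e(k\,\xi^\top u),\qquad u\in\mathbb R^d,$$
where $k$ and $\xi$ are independent and uniform on $[Y]$ and $[L]^d$.

**Lemma 2.** *Let $d\le3$ and let $H$ be a positive integer. If the integers $Y,L,Y',L'\ge H^6$ satisfy $YL=Y'L'$, then*
$$|W_{Y,L}(u)-W_{Y',L'}(u)|\le200/H\qquad\text{for all }u\in\mathbb R^d .$$

The proof uses the classical division into major and minor arcs (see, e.g., [9]) and is given in the appendix. The second operation replaces a factor by a small sample.

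**Lemma 3.** *Let $\xi$ be a random vector in $[L]^d$ and let $\epsilon>0$. Let $G\ge4\pi dL/\epsilon$ and $J>8\epsilon^{-2}\log(2G^d)$ be integers. Then there are $\xi^1,\dots,\xi^J\in[L]^d$ such that*
$$\Big|\mathbb E\cos(2\pi u^\top\xi)-\frac1J\sum_{j=1}^J\cos(2\pi u^\top\xi^j)\Big|\le\epsilon\qquad\text{for all }u\in\mathbb R^d .$$

Proof: The difference is $\mathbb Z^d$-periodic in $u$, and it is $4\pi dL$-Lipschitz for the $\ell_\infty$-norm. It is thus enough to bound it by $\epsilon/2$ at the $G^d$ points of $G^{-1}[G]^d$. Draw the $\xi^j$ independently from the law of $\xi$. By Hoeffding's inequality, the bound fails at a given point with probability at most $2\exp(-J\epsilon^2/8)<G^{-d}$. Some sample therefore works at all the points. $\Box$

### 3.3 An exact decomposition

In the next theorem, $r_i$ will be proportional to the amplitude of the oscillator that generates $s_i$. Property (ii) will let us pack all the oscillators into one state space. Property (iii) bounds the total weight needed to recover the impulse from them.

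**Theorem 1.** *Let $R\ge10^5$ and $B\ge R^2$ be integers, and put $g=\lfloor\log_9R\rfloor$. There are an integer $P>B^{2^R}$ and finitely many $300R$-signals $s_i$, with numbers $w_i,r_i>0$, such that*

*(i) $\sum_iw_is_i(t)=\mathbf 1_{P\mathbb Z}(t)$ for all $t\in\mathbb Z$;*

*(ii) $\sum_i(2r_i)^{200R}\le B^{-2}$;*

*(iii) $\sum_iw_i/r_i\le3B^{1/g}$.*

Proof: For $0\le j\le R$, put $B_j=B^{2^j}$ and $Q_j=B_j^{30}$, so that $Q_{j+1}=Q_j^2$. By Bertrand's postulate, choose a prime $P$ with $Q_R<P\le2Q_R$.

Call a sequence a *correction of level $j$* if it equals $B_j^{-2}$ times the arithmetic mean of at most $B_j^{180R}$ sequences, each of which is a $300R$-signal. Since $\sqrt{300R}\le B_j$, Lemma 1 shows that $B_j^2s$ is a $300R$-signal whenever there are $\omega\in\mathbb R^d$ and an integer $l\ge1$ with
$$|s(t)|\le B_j^{-4},\qquad |s(t)-s(t')|\le B_j^{\,l-4}\max_i|(t-t')\omega_i|_{\mathbb T},\qquad dl\le300R. \tag{4}$$

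To independent random integers $k_0,\dots,k_R$ we associate the sequence
$$F(t)=\mathbb E\cos\big(2\pi t\,k_0k_1\cdots k_R/P\big). \tag{5}$$
In Steps 1 and 2, $k_0$ is uniform on some $[Y]$. For $i\ge1$, we take $k_i=\xi_i^\top\theta_i$, where $\theta_i\in\mathbb Z^{d_i}$ is fixed and $\xi_i$ is uniform on $[L_i]^{d_i}$. Let $F_j$ be the sequence (5) for the parameters
$$Y=Q_j^R,\qquad L_i=Q_j,\qquad
(d_i,\theta_i)=\begin{cases}(1,\,1)&\text{if }1\le i\le j,\\ \big(3,\,(1,Q_{i-1}^R,Q_{i-1}^{2R})\big)&\text{if }j<i\le R.\end{cases}$$

*Step 1: $\mathbf 1_{P\mathbb Z}-F_R$ is a correction of level $R$.* The difference vanishes when $P$ divides $t$. Suppose that $P$ does not divide $t$. With probability at least $1-R/Q_R$, all of $k_1,\dots,k_R\in[Q_R]$ are nonzero, and then $P$ does not divide $tk_1\cdots k_R$. In that event, complete periods cancel in the average over $k_0$, so this average has modulus at most $P/Q_R^R\le2/Q_R$. Hence
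$$|\mathbf 1_{P\mathbb Z}(t)-F_R(t)|\le(R+2)/Q_R\le B_R^{-4}.$$
The difference is $P$-periodic and $2P\le B_R^{31}$. So (4) holds with $d=1$, $\omega=1/P$ and $l=31$.

*Step 2: for $0\le j<R$, $F_{j+1}-F_j$ is a sum of $R+1$ corrections of level $j$.* Write $Q=Q_j$. An *exchange at $i$* replaces $(Y,L_i)$ by another pair with the same product, and leaves the other parameters unchanged. Start from the parameters of $F_{j+1}$, where $Y=Q^{2R}$ and every $L_i=Q^2$, and proceed as follows.

(a) For each $i\in\{1,\dots,R\}\setminus\{j+1\}$, make the exchange $(Y,Q^2)\to(YQ,Q)$ at $i$. Afterwards $Y=Q^{3R-1}$.

(b) Make the exchange $(Q^{3R-1},Q^2)\to(Q,Q^{3R})$ at $j+1$.

(c) The factor $k_{j+1}$ is now uniform on $[Q^{3R}]$. Write it with three digits in base $Q^R$. Its law does not change, and its parameters become $d_{j+1}=3$, $L_{j+1}=Q^R$ and $\theta_{j+1}=(1,Q^R,Q^{2R})$.

(d) Make the exchange $(Q,Q^R)\to(Q^R,Q)$ at $j+1$.

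We arrive at the parameters of $F_j$ after $R+1$ exchanges. Consider one of them, say $(Y,L)\to(Y',L')$ at $i$. All four numbers are at least $Q$, and $YL\le Q^{3R+1}$.

Condition on the vectors $\xi_{i'}$ with $i'\ne i$. Each of them has at most $Q^6$ values, so there are at most $Q^{6R}=B_j^{180R}$ equally likely cases. In each case, the conditional expectation in (5) before the exchange, minus that after it, is
$$s(t)=\operatorname{Re}\big(W_{Y,L}(t\omega)-W_{Y',L'}(t\omega)\big),\qquad \omega=\frac{\theta_i}{P}\prod_{i'\notin\{0,i\}}k_{i'} .$$
Lemma 2 with $H=B_j^5$ gives $|s(t)|\le200B_j^{-5}\le B_j^{-4}$. The function $W_{Y,L}-W_{Y',L'}$ is $\mathbb Z^{d_i}$-periodic, and its Lipschitz constant for the $\ell_\infty$-norm is at most
$$12\pi YL\le B_j^{90R+31}.$$
Thus (4) holds with $d=d_i\le3$ and $l=90R+35$. Each exchange therefore contributes one correction of level $j$.

*Step 3: up to at most $2R/g$ corrections of level $0$, $F_0$ is a mean of at most $B^{18R/g}$ cosines.* Let $k_0$ form one group, and divide $k_1,\dots,k_R$ into $\lceil R/g\rceil$ groups of size at most $g$. There are at most $2R/g$ groups in total.

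By taking Kronecker products, we can write the product of the factors in a group as $\xi^\top\theta$, where $\theta$ is fixed and $\xi$ is a random vector in $[Q_0^\nu]^d$. For the group of $k_0$ we have $(d,\nu)=(1,R)$. For the other groups we have $d\le3^g\le\sqrt R$ and $\nu=g$. With $l=30\nu+5$, both cases give
$$dl\le300R,\qquad 4\pi dQ_0^\nu\le B^{l-4}. \tag{6}$$

Apply Lemma 3 to each group with $\epsilon=B^{-4}$, $G=B^l$ and $J=B^9$. The condition on $G$ follows from (6). The condition on $J$ follows from $B>8\log(2B^{300R})$, which holds because $R\le\sqrt B$ and $\sqrt B>2401\log B$ for $B\ge10^{10}$.

One group at a time, replace $\xi$ by a uniformly chosen term of its sample, independently of the other groups. For each replacement, condition on the random choices in the other groups. There are at most $Q_0^{4R}J^{2R/g}\le B^{180R}$ equally likely cases. In each case, Lemma 3 and (6) show that the change in the conditional expectation satisfies (4) with $j=0$. Here $\omega$ is $\theta/P$ times the product of the other groups.

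Each replacement therefore contributes one correction of level $0$. After the last one, (5) is a mean of at most $J^{2R/g}=B^{18R/g}$ cosines.

*Step 4: choice of the radii.* Steps 1–3 write $\mathbf 1_{P\mathbb Z}$ as this mean of cosines plus at most $3R$ corrections of each level. Expanding all the means gives (i). The weights of the cosines sum to $1$, and the weights within one correction of level $j$ sum to $B_j^{-2}$.

Give each cosine the radius $\frac12B^{-1/g}$, and give each signal of level $j$ the radius $\frac12B_j^{-1}$. Then
$$\sum_i(2r_i)^{200R}\le B^{-182R/g}+3R\sum_{j=0}^RB_j^{-20R}\le B^{-2}$$
and
$$\sum_i\frac{w_i}{r_i}\le2B^{1/g}+6R\sum_{j=0}^RB_j^{-1}\le2B^{1/g}+\frac{12R}{B}\le3B^{1/g}.$$
This proves (ii) and (iii). $\Box$

## 4 Lower bounds for approximate immersion

We now generate all these signals with a single system, and deduce the lower bound on the order.

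### 4.1 A family of saturated oscillators

The state of our system consists of a parameter $a$, an oscillator $z$ and a scalar output $y$. The parameter selects the frequencies, the saturation level and the output function.

**Proposition 2.** *Let $1<K\le2$ and $0<\mu\le1$. Let $(s_i)$ be a finite or countable family of $m$-signals, and let $r_i>0$ satisfy $\sum_i(2r_i)^p<1/2$ for some positive integer $p$. For every $n\ge p+2m+2$, there is $f\in\mathcal S(n,K)$ with the following properties.*

*(i) We have $f(0)=0$ and*
$$\|f^t(x)-f^t(x')\|\le K\mu^t\|x-x'\|\qquad\text{for all }x,x'\in\mathbb R^n,\ t\in\mathbb Z^+. \tag{7}$$

*(ii) For every $M$, if $\gamma_0,\dots,\gamma_M$ have mismatch at most $\delta$, then their $(n,n)$ entries $c_0,\dots,c_M$ satisfy*
$$\Big|\mu^{M+1}s_i(0)-\sum_{\ell=0}^Mc_\ell\,\mu^\ell s_i(\ell-M-1)\Big|\le\frac{432\,\delta}{(K-1)^2\,r_i}\qquad\text{for all }i. \tag{8}$$

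Proof: Since every $2r_i<1$, we may increase $p$ until $n=p+2m+2$. Put $\eta=(K-1)/6$, and write
$$x=(a,z,y),\qquad a=(a_0,b)\in\mathbb R\times\mathbb R^p,\quad z\in\mathbb C^m\cong\mathbb R^{2m},\quad y\in\mathbb R .$$

*Output functions.* Let $U_i,v_i$ be as in Definition 2. The map $U_i^tv_i\mapsto s_i(t)$ is well defined and $1$-Lipschitz. A real-valued $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space [10]. After truncation, this gives a $1$-Lipschitz extension $\psi_i$ from the unit sphere to $[-1,1]$.

Put $h_i(z)=\frac12\|z\|\psi_i(z/\|z\|)$ and $h_i(0)=0$. This function is positively homogeneous, and $h_i(U_i^tv_i)=\frac12s_i(t)$. It is $1$-Lipschitz, because for $\|z\|\ge\|z'\|>0$,
$$2|h_i(z)-h_i(z')|\le\big(\|z\|-\|z'\|\big)+\|\operatorname{sat}_{\|z'\|}(z)-z'\|\le2\|z-z'\| .$$

*Cells in the parameter space.* For each $i$, introduce two labels $\alpha=(i,\pm)$, with $r_\alpha=r_i$, $U_\alpha=U_i$ and $h_\alpha=\pm h_i$. We have $\sum_\alpha(2r_\alpha)^p<1$, so the labels can be listed by non-increasing radius.

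In this order, choose $b_\alpha\in\mathbb B_p$ at distance at least $2r_\beta$ from every earlier $b_\beta$. This is possible because the excluded balls have total volume less than that of $\mathbb B_p$. The open balls with centers $b_\alpha$ and radii $r_\alpha$ are then disjoint. Define
$$\sigma_\alpha(a)=\max\{0,\ r_\alpha a_0-\|b-a_0b_\alpha\|\}.$$
Each $\sigma_\alpha$ is positively homogeneous and $2$-Lipschitz. If $\sigma_\alpha(a)>0$, then $a_0>0$ and $\|b/a_0-b_\alpha\|<r_\alpha$. Hence at most one $\sigma_\alpha$ is positive at any point.

*Dynamics.* If $\sigma_\alpha(a)>0$, set
$$\varphi(a,z,y)=\big(a,\ z^+,\ \eta h_\alpha(z^+)\big),\qquad z^+=U_\alpha\operatorname{sat}_{\eta\sigma_\alpha(a)}(z).$$
If all $\sigma_\alpha(a)$ vanish, set $\varphi(a,z,y)=(a,0,0)$. The map $\varphi$ is positively homogeneous. For $t\ge1$ we have $\varphi^t(x)=(a,z_t,y_t)$, where in the first case
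$$z_t=U_\alpha^t\operatorname{sat}_{\eta\sigma_\alpha(a)}(z),\qquad y_t=\eta h_\alpha(z_t),$$
and in the second case $z_t=0$ and $y_t=0$.

Take two states $x,x'$ and put $D=\|z-z'\|+4\eta\|a-a'\|$. We claim that
$$\|z_t-z_t'\|\le D,\qquad |y_t-y_t'|\le\eta D .$$
If the same $\sigma_\alpha$ is positive at $a$ and at $a'$, this follows from
$$\|\operatorname{sat}_r(z)-\operatorname{sat}_{r'}(z')\|\le\|z-z'\|+|r-r'| .$$
Otherwise, any $\sigma_\alpha$ that is positive at one of the two points vanishes at the other. Then $\|z_t\|$ and $\|z_t'\|$ are both at most $2\eta\|a-a'\|$. Since $|y_t|\le\eta\|z_t\|$ and $|y'_t|\le\eta\|z'_t\|$, the claim follows again. Consequently,
$$\|\varphi^t(x)-\varphi^t(x')\|\le(1+\eta)\sqrt{\|a-a'\|^2+D^2}\le(1+\eta)(1+4\eta)\|x-x'\|\le K\|x-x'\| .$$

Now let $\Pi(a,z,y)=(\operatorname{sat}_{1/2}(a),z,y)$, and define $f=\mu\,\varphi\circ\Pi$. The map $\Pi$ is $1$-Lipschitz and fixes every point in the range of $f$. By homogeneity, $f^t=\mu^t\varphi^t\circ\Pi$ for $t\ge1$, which proves (i). Moreover, $\sigma_\alpha(a)\le1/4$ when $\|a\|\le1/2$, so
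$$\|f(x)\|\le\tfrac12+\tfrac\eta4+\tfrac{\eta^2}4<\tfrac34 .$$
Hence $f\in\mathcal S(n,K)$.

*Test trajectories.* Fix $i$ and $M$, and put
$$a^\pm=\tfrac13(1,b_{(i,\pm)}),\qquad \zeta=\tfrac13\eta r_iU_i^{-M-1}v_i .$$
Then $\|a^\pm\|<1/2$ and $\|\zeta\|=\eta\sigma_{(i,\pm)}(a^\pm)$. The four states
$$x^\pm=(a^\pm,\zeta,\pm\eta h_i(\zeta)),\qquad \bar x^\pm=(a^\pm,0,0)$$
belong to $X$. For all $t\in\mathbb Z^+$, they satisfy
$$f^t(x^\pm)=\mu^t\big(a^\pm,\ U_i^t\zeta,\ \pm\tfrac16\eta^2r_is_i(t-M-1)\big),\qquad f^t(\bar x^\pm)=\mu^t\bar x^\pm .$$
Therefore
$$f^t(x^+)-f^t(x^-)-f^t(\bar x^+)+f^t(\bar x^-)=\big(0,\ 0,\ \tfrac13\eta^2r_i\,\mu^ts_i(t-M-1)\big).$$
The same signed sum of the four residuals in (2) has $\ell_\infty$-norm at most $4\delta$. Its last coordinate gives (8), since $12/\eta^2=432/(K-1)^2$. $\Box$

### 4.2 The worst-case order

Combining the decomposition with this construction gives the main result.

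**Theorem 2.** *Let $n\ge10^8$, $1<K\le2$ and $0<\mu\le1$, and put $\kappa=10^{-6}(K-1)^2$. There is $f\in\mathcal S(n,K)$ with $f(0)=0$ that satisfies (7) and*
$$\delta_M^*\ \ge\ \kappa\,\mu^{M+1}(M+1)^{-2^{-n/1000}}\qquad\text{for all }M\in\mathbb Z^+ .$$

Proof: Put $R=\lceil n/1000\rceil$, $m=300R$ and $p=200R$. Then $R\ge10^5$ and $p+2m+2\le n$. Take together the families of Theorem 1 for all integers $B\ge R^2$. They satisfy
$$\sum_i(2r_i)^p\le\sum_{B\ge R^2}B^{-2}<\tfrac12 ,$$
so Proposition 2 provides one map $f$ for all of them.

Fix $M$, and put $\lambda=(M+1)^{2^{-R}}$ and $B=\lfloor R^2\lambda\rfloor$. Then $B\ge\max\{R^2,\lambda\}$, so the corresponding $P$ exceeds $M+1$. For the family with this value of $B$, the sum $\sum_iw_is_i(t)$ equals $1$ at $t=0$ and vanishes for $-M-1\le t\le-1$.

Apply (8) with $\delta=\delta_M^*$, multiply by $w_i$, and sum over this family. All terms containing the $c_\ell$ cancel, and we obtain
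$$\mu^{M+1}\le\frac{432\,\delta_M^*}{(K-1)^2}\sum_i\frac{w_i}{r_i}\le\frac{1296\,B^{1/g}}{(K-1)^2}\,\delta_M^* .$$
Since $R<9^{g+1}$ and $g\ge2$, we have $B^{1/g}\le R^{2/g}\lambda\le729\lambda$. The theorem follows from $1296\cdot729<10^6$ and $R\ge n/1000$. $\Box$

With $\mu=1$, the theorem gives a single system whose mismatch cannot decay faster than a power of $M$ with an exponentially small exponent. It also determines the growth of (3) with the dimension.

**Corollary 1.** *Let $n$, $K$ and $\kappa$ be as in Theorem 2, and let $0<\delta\le\kappa/2$. Then*
$$(\kappa/\delta)^{2^{n/1000}}-1\ \le\ \mathcal M(n,K,\delta)\ \le\ \exp\big((12K/\delta)^{2n}\big).$$
*In particular, $\log\log\mathcal M(n,K,\delta)=\Theta(n)$ for fixed $K$ and $\delta$. The same bounds hold if the supremum in (3) is restricted to maps with $f(0)=0$ that satisfy (7) for some $\mu<1$, which may depend on the map.*

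Proof: The upper bound follows from Proposition 1 and $N^N\le\exp(N^2)$. For the lower bound, let $M$ be the largest integer with $M+1<(\kappa/\delta)^{2^{n/1000}}$. For $\mu<1$ close enough to $1$, the system of Theorem 2 has $\delta_M^*>\delta$. Since $\delta_M^*$ is non-increasing, this system needs order at least $M+1$. $\Box$

**Remark 1.** The lower bound for $K=2$ applies to every $K>2$, because the classes are nested. We have not optimized the constants. The result concerns growth with $n$, and it gives no numerical information in low dimension. The systems constructed are Lipschitz but not smooth.

### 4.3 Consequence for the tightening procedure

Let $\mathcal F_M(x)=(x,f(x),\dots,f^M(x))$ be the stacked vector of delay coordinates. The method of [1] removes redundant coordinates to obtain a lifting $T=V\mathcal F_M$, where $V$ is a matrix. It then uses matrices $A,C$ and a set $\Delta$ such that
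$$T(f(x))-AT(x)\in\Delta,\qquad CT(x)=x\qquad\text{for all }x\in X. \tag{9}$$
At step $k$, it tightens the constraint by the set $\sum_{\ell<k}CA^\ell\Delta$. No choice of $V$, $A$, $C$ or $\Delta$ makes this margin smaller than the mismatch.

**Proposition 3.** *Let $f\in\mathcal S(n,K)$ with $f(0)=0$, and suppose that $T=V\mathcal F_M$ satisfies (9). Then $\sum_{\ell=0}^MCA^\ell\Delta$ has $\ell_\infty$-diameter at least $\delta_M^*$.*

Proof: Iterating (9) shows that this set contains $f^{M+1}(x)-CA^{M+1}V\mathcal F_M(x)$ for every $x\in X$. This vector is the residual of a recurrence of order $M$. It vanishes at $x=0$, and its $\ell_\infty$-norm is at least $\delta_M^*$ at some point of $X$. $\Box$

For $K>1$, a sufficiently small fixed tightening margin therefore requires a doubly exponential order in the worst case. This is a limitation of delay liftings. It is not a hardness result for finding invariant sets, since $X$ itself is invariant in our examples.

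## 5 Two special cases

This section examines the dependence on $\delta$ when either the coefficients or the system are further restricted.

### 5.1 Bounded coefficients

If the coefficients are bounded, an approximate impulse is enough. Random frequencies then give a lower bound in every dimension $n\ge5$. A related use of random power sums appears in Bourgain's appendix to [11].

**Proposition 4.** *Let $n\ge5$, $1<K\le2$, $\Gamma\ge1$ and $M\in\mathbb Z^+$. There is $f\in\mathcal S(n,K)$ such that all $\gamma_0,\dots,\gamma_M$ with $\sum_\ell\|\gamma_\ell\|\le\Gamma$ have mismatch at least*
$$\frac{(K-1)^2}{1728}\Big(1000\,\Gamma^2\log\big(\Gamma(M+2)\big)\Big)^{-1/(n-4)} .$$

Proof: Put $P=M+2$, and let $\xi$ be uniform on $[P]$. Then $\mathbb E\cos(2\pi\xi t/P)=\mathbf 1_{P\mathbb Z}(t)$. Apply Lemma 3 with $\epsilon=1/(2\Gamma)$, $G=\lceil8\pi\Gamma P\rceil$ and
$$J=\lfloor32\Gamma^2\log(2G)\rfloor+1\le250\,\Gamma^2\log(\Gamma P).$$
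We obtain $J$ cosines whose mean equals $1$ at $t=0$ and has modulus at most $1/(2\Gamma)$ for $-M-1\le t\le-1$.

Apply Proposition 2 to these cosines, with $m=1$, $p=n-4$, $\mu=1$ and the common radius $r=\frac12(4J)^{-1/p}$. Suppose that the mismatch is $\delta$. Since $\sum_\ell|c_\ell|\le\Gamma$, averaging (8) gives
$$\frac12\le\frac{432\,\delta}{(K-1)^2r},$$
which implies the claim. $\Box$

For fixed $n$, $K$ and $\Gamma$, an order that serves the whole class must therefore satisfy $\log M=\Omega(\delta^{-(n-4)})$ as $\delta\to0$. The recurrence of Proposition 1 has $\Gamma=1$ and achieves $\log M=O(\delta^{-n}\log(1/\delta))$.

### 5.2 Nonexpansive systems

The condition $K>1$ in Corollary 1 is necessary. To show this, we quantify the classical fact that nonexpansive dynamics become isometric in the limit (see, e.g., [12]). We then use the Cayley–Hamilton theorem, as is done for perturbed linear systems in [13].

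**Theorem 3.** *For every $n\ge1$ and $0<\delta\le1$,*
$$\mathcal M(n,1,\delta)\le\big(18(n+1)2^n/\delta\big)^{3n+2}.$$

Proof: Let $f\in\mathcal S(n,1)$ and $\rho=\delta/(6(n+1)2^n)$. By Brouwer's theorem, $f$ has a fixed point $x^*\in X$. Take a maximal $\rho$-separated set $\{x_1,\dots,x_N\}\subset X$ that contains $x^*$, so that $N\le(3/\rho)^n$.

Each number $\|f^t(x_i)-f^t(x_j)\|^2$ lies in $[0,4]$ and is non-increasing in $t$. It can thus drop by more than $\rho^2/N$ in at most $4N/\rho^2$ steps. There are at most $N^2/2$ pairs. Hence there is a time $t\le2N^3/\rho^2$ such that none of these numbers drops by more than $\rho^2/N$ between $t$ and $t+1$.

Let $Z$ and $Z'$ be the $n\times N$ matrices with columns $f^t(x_i)-x^*$ and $f^{t+1}(x_i)-x^*$. By polarization, every entry of $Z'^\top Z'-Z^\top Z$ has modulus at most $\rho^2/N$. Therefore
$$\|Z'u\|^2\le\|Zu\|^2+\rho^2\|u\|^2\qquad\text{for all }u\in\mathbb R^N .$$
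So the linear map $(Zu,\rho u)\mapsto Z'u$ has norm at most $1$. Extend it by zero on the orthogonal complement of its domain. This gives $Z'=AZ+\rho E$ with $\|A\|\le1$ and $\|E\|\le1$.

The points $f^t(x_i)$ form a $\rho$-covering of $f^t(X)$. Hence
$$\|f(x)-x^*-A(x-x^*)\|\le3\rho\qquad\text{for all }x\in f^t(X).$$
Since $f^t(X)$ is invariant, induction on $k$ gives
$$\|f^{t+k}(x)-x^*-A^k(f^t(x)-x^*)\|\le3k\rho\qquad\text{for all }x\in X .$$

Write $(\lambda-1)\det(\lambda I-A)=\sum_{k=0}^{n+1}\chi_k\lambda^k$. This monic polynomial vanishes at $1$ and at $A$. Its roots lie in the closed unit disc, so $\sum_k|\chi_k|\le2^{n+1}$. It follows that
$$\Big\|\sum_{k=0}^{n+1}\chi_kf^{t+k}(x)\Big\|\le3(n+1)2^{n+1}\rho=\delta\qquad\text{for all }x\in X .$$
This is a recurrence of order $t+n\le(3/\rho)^{3n+2}$. $\Box$

## 6 Conclusions

For systems with $K$-Lipschitz iterates, $K>1$, the order of a delay model with a fixed small uniform mismatch is $\exp(\exp(\Theta(n)))$ in the worst case. In this regime, optimizing the coefficients can improve the pigeonhole argument of [1] only in the constant of the top exponent. The same growth is needed for a small tightening margin, and it disappears for Euclidean nonexpansive systems.

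One question remains open. For fixed $n$ and $K>1$, with unrestricted coefficients, we do not know whether the worst-case order is polynomial in $1/\delta$. If it is, then for large $n$ its degree must be at least $2^{n/1000}$ by Theorem 2, and the sum of the coefficient norms must be unbounded by Proposition 4.

## Appendix: Proof of Lemma 2

Put $N=YL=Y'L'$. By Dirichlet's approximation theorem, for each $i$ there are coprime integers $a_i,q_i$ with
$$1\le q_i\le N/H^2,\qquad \Big|u_i-\frac{a_i}{q_i}\Big|\le\frac{H^2}{q_iN}\le\frac1{q_i^2}.$$

**Case 1: some $q_i>H$.** Write $q=q_i$. For fixed $k$, the average over $\xi$ factors over the coordinates. By the geometric sum in the $i$-th coordinate, its modulus is at most $\min\{1,(2L|ku_i|_{\mathbb T})^{-1}\}$. Hence
$$|W_{Y,L}(u)|\le\frac1H+\Pr\Big(|ku_i|_{\mathbb T}\le\frac H{2L}\Big).$$
If $0<|k-k'|\le q/2$, then $|(k-k')u_i|_{\mathbb T}\ge1/q-1/(2q)=1/(2q)$. An interval of length $q/2$ therefore contains at most $2qH/L+1$ integers $k$ with $|ku_i|_{\mathbb T}\le H/(2L)$. The set $[Y]$ is covered by at most $2Y/q+1$ such intervals. So the probability above is at most
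$$\Big(\frac2q+\frac1Y\Big)\Big(\frac{2qH}L+1\Big)=\frac{4H}L+\frac2q+\frac{2qH}N+\frac1Y\le\frac9H .$$
Thus $|W_{Y,L}(u)|\le10/H$. The same bound holds for $W_{Y',L'}(u)$, and the difference is at most $20/H$.

**Case 2: all $q_i\le H$.** Put $q=q_1\cdots q_d\le H^3$ and $\beta_i=N(u_i-a_i/q_i)$, so that $|\beta_i|\le H^2$. Define
$$\Phi(k,\xi;\tau_0,\tau)=e\Big(k\sum_i\frac{\xi_ia_i}{q_i}+\tau_0\sum_i\tau_i\beta_i\Big),\qquad(\tau_0,\tau)\in[0,1]\times[0,1]^d .$$
This function is $q$-periodic in each integer variable and $19H^2$-Lipschitz in each real variable. Moreover,
$$W_{Y,L}(u)=\mathbb E\,\Phi(k,\xi;\,k/Y,\,\xi/L).$$

We use the following one-variable estimate. Suppose that $|\phi(k,\tau)|\le1$, and that $\phi$ is $q$-periodic in $k$ and $\Lambda$-Lipschitz in $\tau\in[0,1]$. Then, for every integer $S\ge q$,
$$\Big|\frac1S\sum_{k\in[S]}\phi(k,k/S)-\frac1q\sum_{k\in[q]}\int_0^1\phi(k,\tau)\,d\tau\Big|\le\frac{(\Lambda+2)q}S. \tag{10}$$
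To prove it, compare each complete block $jq\le k<(j+1)q$ in the first sum with the part of the second term where $jq/S\le\tau\le(j+1)q/S$. They differ by at most $\Lambda q^2/S^2$, and there are at most $S/q$ complete blocks. The remaining part of each term has modulus at most $q/S$.

Apply (10) successively to $k,\xi_1,\dots,\xi_d$. Each of these at most four steps has error at most
$$(19H^2+2)H^3/H^6\le21/H .$$
Hence $W_{Y,L}(u)$ is within $84/H$ of the average of $\Phi$ over $[q]^{d+1}\times[0,1]^{d+1}$. The function $\Phi$ depends on $Y$ and $L$ only through $N$, so $W_{Y',L'}(u)$ is within $84/H$ of the same number. The difference is at most $168/H$. $\Box$

## References

[1] Z. Wang, R. M. Jungers and C.-J. Ong. Computation of invariant sets via immersion for discrete-time nonlinear systems. arXiv:2010.00974, 2020.

[2] Z. Wang and R. M. Jungers. Immersion-based model predictive control of constrained nonlinear systems: Polyflow approximation. arXiv:2011.13255, 2020.

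[3] S. Pan and K. Duraisamy. On the structure of time-delay embedding in linear models of non-linear dynamical systems. *Chaos*, 30, 2020. arXiv:1902.05198.

[4] H. Arbabi and I. Mezić. Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator. *SIAM Journal on Applied Dynamical Systems*, 16(4):2096–2126, 2017.

[5] P. Koltai and P. Kunde. A Koopman–Takens theorem: Linear least squares prediction of nonlinear time series. arXiv:2308.02175, 2023.

[6] E. Dogariu, A. Brahmbhatt and E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990, 2025.

[7] Z. Liu, N. Ozay and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*, 176, 2025.

[8] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz and E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bulletin of the London Mathematical Society*, 22:583–590, 1990.

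[9] R. C. Vaughan. *The Hardy–Littlewood Method*. Cambridge University Press, second edition, 1997.

[10] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[11] E. Gluskin, M. Meyer and A. Pajor. Zeros of analytic functions and norms of inverse matrices. *Israel Journal of Mathematics*, 87:225–242, 1994.

[12] C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *Journal of Functional Analysis*, 13:97–106, 1973.

[13] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. arXiv:2002.02064, 2020.
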